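# A Short Proof of Optimality for Subharmonic Entrainment of Oscillator Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak periodic input can lock a whole population of oscillators to one frequency, with $N$ input cycles for every $M$ oscillator cycles. Zlotnik and Li found the input that does this with least energy in the averaged phase model, when the oscillators share a phase response curve and their natural frequencies fill an interval. Their derivation uses the calculus of variations, a reduction to a nonlinear program, and a monotonicity analysis of its cost. We prove the same theorem by expanding one square. The argument applies to every ratio $N{:}M$, every continuous phase response curve, and every target frequency for which the problem is feasible. It gives global optimality among square-integrable waveforms and identifies all minimizers.

## 1. Introduction

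Rhythmic processes in biology, chemistry, and electronics are often regulated by an external periodic signal [1, 2]. When the signal is weak, its long-term effect is described by a scalar equation that involves only the natural frequency and the phase response curve (PRC) of the oscillator. The choice of a waveform then becomes an optimization problem over periodic functions.

Several such problems were first solved for harmonic (1:1) locking by the calculus of variations. Harada, Tanaka, Hankins, and Kiss [3] maximized the locking range at fixed power. Zlotnik and Li minimized the energy needed to entrain one oscillator [4], and then an ensemble with a prescribed interval of frequencies [5], the latter assuming that the autocorrelation of the PRC takes a negative value. The fastest local convergence was obtained in [6]. In [7], Zlotnik and Li extended these results to $N{:}M$ locking and removed the sign assumption. The central result of that paper, in its Section 6, is a three-case formula for the minimum energy waveform for an ensemble.

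Direct methods have since been applied to related objectives. Tanaka [8, 9] used Hölder's inequality to find the global maximum of the width of the locking range under norm constraints on the input; see also [10]. Kato, Zlotnik, Li, and Nakao [11] recovered several variational optima in Fourier coordinates. A bound on the width does not settle the ensemble problem, however, because both endpoints of the interval are prescribed. The only earlier proofs of the ensemble formula known to us are the variational ones in [5, 7].

In this paper we give a direct proof of that formula, in the averaged model of [7]. We compare an arbitrary entraining waveform with a copy of the proposed optimum whose two components have been moved to the phases at which the slowest and fastest oscillators lock. The excess energy then becomes a sum of two nonnegative terms. The formula and the functions that appear in it are due to Zlotnik and Li. Certifying a minimum norm by completing a square is classical [12], and the use of an inequality in place of a variational equation follows Tanaka. Our contribution is the comparison that makes this method solve the ensemble problem.

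Section 2 describes the model, and Section 3 proves the two identities that we need. Section 4 treats a single oscillator. Section 5 proves the main result, Theorem 5.1, and does not depend on Section 4. Section 6 treats the widest locking range, and Section 7 compares the argument with earlier ones.

## 2. Phase models

We consider the phase model
$$
\dot\psi=\omega+Z(\psi)u,
$$
where $\omega$ is the natural frequency and the PRC $Z$ is real, continuous, and $2\pi$-periodic. Fix a target frequency $\Omega$ and coprime positive integers $N$ and $M$. The input is $u(t)=v(\frac NM\Omega t)$, where $v$ belongs to the space $\mathcal P$ of real $2\pi$-periodic functions that are square-integrable over a period. Functions that agree almost everywhere are identified. We write
$$
\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}f(\theta)\,d\theta,
$$
and call $\langle v^2\rangle$ the energy of $v$.

Under weak forcing, the slow phase $\psi-\Omega t$ is modeled by the averaged equation
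$$
\dot\varphi=\Delta\omega+\Lambda_v(\varphi),\qquad
\Lambda_v(\varphi)=\langle Z(M\theta+\varphi)\,v(N\theta)\rangle,
\tag{2.1}
$$
where $\Delta\omega=\omega-\Omega$. As in [7], all optimization problems are posed for (2.1), and the oscillator is called *entrained* if (2.1) has a fixed point. Since $\Lambda_v$ is continuous and periodic, the entrained natural frequencies form a compact interval, the *locking range*
$$
R[v]=\{\Omega-\Lambda_v(\varphi):\varphi\in\mathbb R\}.
$$

## 3. Basic identities for subharmonic entrainment

Define
$$
y_\varphi(\eta)=\frac1N\sum_{j=0}^{N-1}Z\Big(\frac MN(\eta+2\pi j)+\varphi\Big),\qquad
V(\varphi)=\frac1N\sum_{j=0}^{N-1}\Big\langle Z\Big(\theta+\varphi+\frac{2\pi jM}{N}\Big)Z(\theta)\Big\rangle .
$$
These are the functions $Y^{NM}(\eta,\varphi)$ and $V^{NM}(\varphi)$ of [7]. Adding $2\pi$ to $\eta$ permutes the terms of the first sum, so $y_\varphi\in\mathcal P$.

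The mean of a $2\pi$-periodic function is unchanged by a translation of its argument, and also by the substitution $\theta\mapsto k\theta$ for a positive integer $k$. Hence, for $v\in\mathcal P$,
$$
\langle v\,y_\varphi\rangle
=\frac1N\sum_{j=0}^{N-1}\Big\langle v(N\theta)\,Z\Big(M\Big(\theta+\frac{2\pi j}{N}\Big)+\varphi\Big)\Big\rangle
=\Lambda_v(\varphi),
\tag{3.1}
$$
because translating $\theta$ by $2\pi j/N$ leaves $v(N\theta)$ unchanged. Applying (3.1) to the waveform $y_\varphi$ gives
$$
\langle y_\varphi\,y_\chi\rangle
=\frac1N\sum_{j=0}^{N-1}\Big\langle Z\Big(M\theta+\varphi+\frac{2\pi jM}{N}\Big)Z(M\theta+\chi)\Big\rangle
=V(\varphi-\chi).
\tag{3.2}
$$

Thus $V$ is even, and every $y_\varphi$ has energy $V_0=V(0)$. Put $V_*=\min V$, which exists by continuity. The Cauchy–Schwarz inequality gives
$$
-V_0\le V_*\le V(\varphi)\le V_0 .
$$
We assume throughout that $V_0>0$, since otherwise $\Lambda_v\equiv0$ for every input.

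## 4. Minimum energy and fast entrainment of one oscillator

By (3.1), a waveform $v$ makes $\varphi$ a fixed point of (2.1) exactly when
$$
v=-\frac{\Delta\omega}{V_0}\,y_\varphi+r\quad\text{with}\quad\langle r\,y_\varphi\rangle=0 .
$$
In that case $\langle v^2\rangle=(\Delta\omega)^2/V_0+\langle r^2\rangle$. The least energy that entrains the oscillator is therefore $(\Delta\omega)^2/V_0$, and it is attained exactly when $r=0$.

For fast entrainment, one fixes $\varphi$ and an energy $P\ge(\Delta\omega)^2/V_0$, and maximizes the local rate $-\Lambda_v'(\varphi)$. Suppose that $Z$ is continuously differentiable, write $y'_\varphi=\partial_\varphi y_\varphi$, and assume that $S_0=\langle (y'_\varphi)^2\rangle>0$. Differentiating $\langle y_\varphi^2\rangle=V_0$ gives $\langle y_\varphi y'_\varphi\rangle=0$. Therefore
$$
-\Lambda_v'(\varphi)=-\langle r\,y'_\varphi\rangle\le\sqrt{S_0\big(P-(\Delta\omega)^2/V_0\big)},
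$$
with equality exactly for
$$
v_f=-\frac{\Delta\omega}{V_0}\,y_\varphi-\sqrt{\frac{P-(\Delta\omega)^2/V_0}{S_0}}\;y'_\varphi .
$$
This recovers the waveforms of Sections 4 and 5 of [7].

## 5. Minimum energy entrainment of an ensemble

Consider oscillators with the common PRC $Z$ and natural frequencies in $[\omega_1,\omega_2]$, where $\omega_1\le\omega_2$. Put $\Delta\omega_i=\omega_i-\Omega$. The problem is
$$
\text{minimize }\langle v^2\rangle\text{ over }v\in\mathcal P\quad\text{subject to}\quad[\omega_1,\omega_2]\subseteq R[v].
\tag{5.1}
$$
If $V_*=V_0$, then $\langle(y_\varphi-y_0)^2\rangle=0$ for all $\varphi$. Every $\Lambda_v$ is then constant, and no input entrains two different frequencies. We therefore assume that $V_*<V_0$ whenever $\omega_1<\omega_2$.

Fix any phases $p,q$ with $V(p-q)=V_*$, and consider
$$
v_e=\alpha y_p-\beta y_q,\qquad
E=\langle v_e^2\rangle=(\alpha^2+\beta^2)V_0-2\alpha\beta V_* .
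\tag{5.2}
$$
By (3.1) and (3.2),
$$
-\Lambda_{v_e}(\varphi)=\beta V(\varphi-q)-\alpha V(\varphi-p).
\tag{5.3}
$$
We choose $\alpha$ and $\beta$ so that $v_e$ entrains the ensemble and
$$
\alpha\beta\ge0,\qquad E=\beta\,\Delta\omega_2-\alpha\,\Delta\omega_1 .
\tag{5.4}
$$

### 5.1. Case I: One component suffices

If $V_0\Delta\omega_2\le V_*\Delta\omega_1$, take $\alpha=-\Delta\omega_1/V_0$ and $\beta=0$. The range of (5.3) is $[\Delta\omega_1,\ \Delta\omega_1V_*/V_0]$, which contains $[\Delta\omega_1,\Delta\omega_2]$.

If $V_0\Delta\omega_1\ge V_*\Delta\omega_2$, take $\alpha=0$ and $\beta=\Delta\omega_2/V_0$. The range of (5.3) is $[\Delta\omega_2V_*/V_0,\ \Delta\omega_2]$, which again contains $[\Delta\omega_1,\Delta\omega_2]$.

For either choice, (5.4) is immediate from (5.2).

### 5.2. Case II: Two components are needed

If neither inequality holds, take
$$
\alpha=\frac{V_*\Delta\omega_2-V_0\Delta\omega_1}{V_0^2-V_*^2},\qquad
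\beta=\frac{V_0\Delta\omega_2-V_*\Delta\omega_1}{V_0^2-V_*^2}.
$$
Both numerators are positive, and their sum is $(V_0+V_*)(\omega_2-\omega_1)$. Hence $V_*>-V_0$ and $\omega_1<\omega_2$, so the denominator is positive and $\alpha,\beta>0$.

It follows that (5.3) is smallest at $p$ and largest at $q$, where its values are
$$
\beta V_*-\alpha V_0=\Delta\omega_1,\qquad \beta V_0-\alpha V_*=\Delta\omega_2 .
$$
Thus $R[v_e]=[\omega_1,\omega_2]$. Subtracting $\alpha$ times the first equation from $\beta$ times the second gives (5.4).

### 5.3. Optimality in both cases

Let $v$ be any waveform that entrains the ensemble. The oscillators with frequencies $\omega_1$ and $\omega_2$ have fixed points $\varphi_1$ and $\varphi_2$, so $\langle v\,y_{\varphi_i}\rangle=-\Delta\omega_i$. Keep the coefficients of $v_e$, but move its components to these phases:
$$
w=\alpha y_{\varphi_1}-\beta y_{\varphi_2}.
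$$
By (5.4), (3.2), and (5.2),
$$
\langle vw\rangle=E,\qquad
\langle w^2\rangle=E-2\alpha\beta\big(V(\varphi_1-\varphi_2)-V_*\big).
$$
Expanding $\langle(v-w)^2\rangle$ now yields
$$
\boxed{\ \langle v^2\rangle-E=\langle(v-w)^2\rangle+2\alpha\beta\big(V(\varphi_1-\varphi_2)-V_*\big).\ }
\tag{5.5}
$$
Both terms on the right are nonnegative, so $v_e$ is a global minimizer.

If $v$ is also a minimizer, both terms vanish. In Case II this means that $v=w$ and $V(\varphi_1-\varphi_2)=V_*$. In Case I it means that $v=w$ has only one component, and the unused phase can be reassigned so that the same relation holds. Every minimizer therefore has the form (5.2).

Substituting $\alpha$ and $\beta$ into (5.2) and (5.4), we have proved the following result. Its formulas are those of [7, Section 6].

**Theorem 5.1: Minimum energy ensemble entrainment.** *Let $Z$ be continuous with $V_0>0$, and let $\omega_1\le\omega_2$. If $\omega_1<\omega_2$ and $V_*=V_0$, then problem (5.1) is infeasible. In every other case, its minimizers are exactly the waveforms*
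$$
v_e=\begin{cases}
-\dfrac{\Delta\omega_1}{V_0}\,y_p & \text{if } V_0\Delta\omega_2\le V_*\Delta\omega_1,\\[2ex]
-\dfrac{\Delta\omega_2}{V_0}\,y_q & \text{if } V_0\Delta\omega_1\ge V_*\Delta\omega_2,\\[2ex]
\dfrac{(V_*\Delta\omega_2-V_0\Delta\omega_1)\,y_p+(V_*\Delta\omega_1-V_0\Delta\omega_2)\,y_q}{V_0^2-V_*^2} & \text{otherwise,}
\end{cases}
$$
*where $p,q$ are any phases with $V(p-q)=V_*$. The minimum energies are, respectively,*
$$
\frac{(\Delta\omega_1)^2}{V_0},\qquad
\frac{(\Delta\omega_2)^2}{V_0},\qquad
\frac{\big((\Delta\omega_1)^2+(\Delta\omega_2)^2\big)V_0-2\Delta\omega_1\Delta\omega_2V_*}{V_0^2-V_*^2}.
$$
*If both inequalities hold, either of the first two lines may be used. In the third case the locking range is exactly $[\omega_1,\omega_2]$.*

## 6. Widest locking range at fixed energy

Suppose that $V_*<V_0$ and $\langle v^2\rangle=P>0$. If $\Lambda_v$ has its maximum at $\varphi^+$ and its minimum at $\varphi^-$, then the width of $R[v]$ is
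$$
\langle v\,(y_{\varphi^+}-y_{\varphi^-})\rangle
\le\sqrt{2P\big(V_0-V(\varphi^+-\varphi^-)\big)}
\le\sqrt{2P(V_0-V_*)}.
\tag{6.1}
$$
The upper bound is attained exactly by the waveforms
$$
v_r=\sqrt{\frac{P}{2(V_0-V_*)}}\,(y_p-y_q),\qquad V(p-q)=V_* .
$$
This is the result of [7, Section 7]. The argument is the $L^2$ form of Tanaka's method [8, 9], and we include it for comparison.

## 7. Discussion

The proofs in [5, 7] first solve an Euler–Lagrange equation for given extremal phases. In Case II they pass to a nonlinear program in three variables and eliminate the multipliers, which are rational functions of $V(\varphi^+-\varphi^-)$. They then differentiate the resulting cost and determine the sign of the derivative.

These steps are needed because the coefficients are optimized anew for each phase separation. In Section 5.3 the coefficients stay fixed. The separation then enters through a single term that is linear in $V$ and has an evident sign. Identity (5.5) replaces all of the steps above and covers Case I as well. It also proves that a minimizer exists, and it requires no decision about which constraints are active for a competing waveform.

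The width estimate (6.1) alone would not give the theorem. In Case II the minimum energy can be written as
$$
E=\frac{(\omega_2-\omega_1)^2}{2(V_0-V_*)}+\frac{(\Delta\omega_1+\Delta\omega_2)^2}{2(V_0+V_*)},
$$
and (6.1) accounts only for the first term. The second is the cost of placing the target away from the center of the interval. The unequal weights $\alpha$ and $\beta$ capture it.

Identity (5.5) also describes nearly optimal inputs. If $v$ entrains the ensemble with energy at most $E+\delta$, then $\langle(v-w)^2\rangle\le\delta$. In Case II, its locking phases also satisfy $V(\varphi_1-\varphi_2)\le V_*+\delta/(2\alpha\beta)$.

As in [7], these statements concern the averaged equation, with entrainment defined by the existence of a fixed point. We make no claim of exact optimality for the unaveraged phase model or for an underlying state-space system.

## Conclusions

For averaged phase oscillators with a common PRC, the minimum energy subharmonic waveform of Zlotnik and Li is optimal because the excess energy of any competitor is the sum of the two nonnegative terms in (5.5). The complete proof consists of the two changes of variables in Section 3, a check of the candidate, and the expansion of one square.
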